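# Existence Limits of Penalized Likelihood for Dyadic Network Formation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Li and Zhang (2026) penalize the likelihood of a directed network model by the log-determinants of the agent-level Hessian blocks, and state that the resulting estimator exists on every network. We show that this is false and study how much of it can be saved. The penalty can replace one round of trimming constant rows and columns, provided the reference agent is not trimmed. It cannot in general replace two. Suppose one group of agents receives no links and a second group links to everyone outside the first. If both groups are large, comparable in size, and small relative to a dense, well-mixed remainder, the estimator does not exist, whatever the bounded covariates. For fixed effects bounded by $\tau\ln n$, it exists with probability tending to one uniformly if and only if $\tau<1/2$, the same threshold as without the penalty. We then consider all penalties that are nondecreasing in the Hessian blocks of up to $n-k$ agents, with $k\to\infty$. In a core–periphery design with logarithmically growing effects, none of them yields an estimator that exists, is uniformly consistent for the link probabilities, and estimates their averages at rate $1/n$. The determinant of the whole Hessian restores existence.

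**Keywords:** Dyadic network formation, penalized likelihood, nonexistence, trimming, degree heterogeneity.

## 1. Introduction

In a network model with sender and receiver effects, the maximum likelihood estimator (MLE) does not exist if some agent receives no links. The usual response is to trim that agent, but trimming can cascade. In the textiles trade network studied by Yan, Li and Zhang (2026, henceforth YLZ), eleven countries import from nobody. Once they are removed, five others export to everybody who is left.

YLZ propose a penalized likelihood (PL) estimator to avoid such cascades. Each agent's two effects have a $2\times2$ information block $D_i$, and the penalty is $\frac12\sum_i\ln\det D_i$. It is cheap to compute and is designed to remove the leading incidental parameter bias. Their Theorem 1 states that the PL estimator also exists on every network.

The proof of that theorem lets one effect diverge while the others stay bounded. Groups of effects can, however, diverge together while every $D_i$ stays nonsingular. Whether the maximum is then attained depends on a comparison of two vanishing quantities, the gain in likelihood and the loss in penalty. This paper makes that comparison and has three contributions.

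First, we separate one round of trimming from two. The PL estimator exists if deleting the constant rows and columns once leaves a strongly connected array that contains the reference agent (Theorem 1). It does not exist on a two-round cascade whose groups are large, comparable in size, and small relative to a dense, well-mixed remainder (Theorem 2). Both results allow arbitrary bounded covariates, reciprocity, and any fixed weight on the penalty. Without covariates or reciprocity, and with a large, nearly regular remainder, the sizes five and eleven already cause failure (Proposition 5.1).

Second, we find the exact limit of asymptotic existence. YLZ work with $\|\lambda_0\|_\infty\le\tau\ln n$ and state asymptotic existence of the MLE for $\tau<1/8$ under a spectral condition. Over this class, the threshold is $\tau=1/2$ for both the MLE and the PL estimator (Theorem 3). The penalty therefore leaves the worst-case threshold unchanged.

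Third, we show that choosing another monotone function of the blocks, or larger blocks, does not solve the problem. Theorem 4 covers every penalty that is nondecreasing in the information blocks of at most $n-k$ agents, where $k\to\infty$. It requires no smoothness, separability, or bound on the size of the penalty. In a core–periphery design, with probability approaching one, any maximizer misses some link probability by a constant or overstates an average link probability by a multiple of $k/n$. The full determinant, which uses $n-1$ agents, always gives a finite estimate (Proposition 4.1).

**Related literature.** The model extends that of Holland and Leinhardt (1981) and is a directed counterpart of Graham (2017). Existence of the *unpenalized* estimator is well understood. Fischer (1981) gives the connectivity criterion for the Rasch model that we use below. Rinaldo, Petrović and Fienberg (2013) describe the boundary configurations of the $\beta$-model, including the split graphs on which our core–periphery design is modeled. The positive half of Theorem 3 is a classical counting argument of the kind in Haberman (1977) and Simons and Yao (1999); the negative half is the contribution.

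For penalized estimators, the closest result is that of Kosmidis and Firth (2021). They prove that the penalty of Firth (1993), the log-determinant of the full information matrix, gives finite estimates in full-rank logistic regression. The existence part of Proposition 4.1 adapts their argument. Kunz, Staub and Winkelmann (2021) obtain finite bias-reduced effects in one-way panels, where the fixed-effects Hessian is diagonal. We know of no earlier lower bound on how much of the Hessian a penalty must use.

**Outline of the paper.** Section 2 sets out the model. Section 3 treats finite samples, and Section 4 gives the threshold and the lower bound. Section 5 returns to the trade configuration, and Section 6 concludes. Proofs are in Appendix A.

## 2. Model and Penalized Likelihood

### 2.1. Notation and Assumptions

There are $n\ge3$ agents, and $g_{ij}\in\{0,1\}$ records a link from $i$ to $j$. We call an ordered pair $(i,j)$ with $i\ne j$ a *cell*, and an unordered pair a *dyad*. Dyads are independent, with

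$$
\Pr(g_{ij},g_{ji})\propto\exp(g_{ij}B_{ij}+g_{ji}B_{ji}+g_{ij}g_{ji}C_{ij}),
$$

where $B_{ij}=X_{ij}'\beta+\alpha_i+\gamma_j$ and $C_{ij}=C_{ji}=Z_{ij}'\rho$. Write $\theta=(\beta',\rho')'$. Agent $n$ is the reference agent, with $\alpha_n=\gamma_n=0$, and $\lambda$ collects the other effects. The case $Z\equiv0$ is the model without reciprocity.

**Assumption 2.1.** The parameter $\theta$ ranges over a compact set $\Theta$, and $\lambda$ ranges over $\mathbb R^{2n-2}$. There is a constant $\kappa$ such that $|X_{ij}'\beta|\le\kappa$ and $|Z_{ij}'\rho|\le\kappa$ for all $\theta\in\Theta$, all cells, and all $n$.

This is the setting of YLZ with unrestricted fixed effects. For a given network and parameter value, put

$$
p_{ij}=\Pr(g_{ij}=1),\qquad w_{ij}=p_{ij}(1-p_{ij}),\qquad q_{ij}=|g_{ij}-p_{ij}|.
$$

Thus $q_{ij}$ is the fitted probability of the value that was not observed. A dot denotes summation, as in $w_{i\cdot}=\sum_{j\ne i}w_{ij}$.

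Let $\ell$ be the log-likelihood and $\Sigma_{ij}$ the covariance matrix of $(g_{ij},g_{ji})$. The diagonal blocks of $-\partial_{\lambda\lambda'}\ell$ are $D_i=\sum_{j\ne i}\Sigma_{ij}$. For a fixed weight $\omega>0$, the PL estimator maximizes $\ell+\eta$, where

$$
\eta(\theta,\lambda)=\omega\sum_{i<n}\ln\det D_i(\theta,\lambda).
$$

Equation (3.3) of YLZ is the case $\omega=1/2$. An estimator *exists* if its objective attains a maximum on $\Theta\times\mathbb R^{2n-2}$.

### 2.2. The Comparison Graph

Following Fischer (1981), form a directed graph whose $2n$ vertices are the rows and columns of the adjacency matrix. For each cell, draw an arc from row $i$ to column $j$ if $g_{ij}=1$, and the reverse arc if $g_{ij}=0$.

Give row $i$ the *position* $\alpha_i$ and column $j$ the position $-\gamma_j$. The likelihood is small whenever the head of an arc lies far above its tail. Hence the MLE exists if this comparison graph is strongly connected.

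A *round of trimming* deletes all constant rows and columns, ignoring the diagonal. YLZ delete both the row and the column of an affected agent, whereas we delete only the constant one.

## 3. Finite-Sample Existence

### 3.1. A Counterexample

**Example 3.1.** Let $n=18$, $X\equiv Z\equiv1$, $\omega=1/2$, and $0\in\Theta$. Divide the agents into two copies of $\mathbb Z/9\mathbb Z$, with the reference agent in the second. Within each group, $i$ links to $i-1$, $i+1$, $i+2$ and $i+3$. All links from the first group to the second are present, and none in the other direction. Every degree is 4 or 13.

The log-likelihood of the 72 within-group dyads is concave. Its score vanishes at zero, because all within-group degrees equal $8/2$ and a quarter of these dyads are mutual. It is therefore at most $-72\ln4$.

Let $Q$ be the sum of $q_{ij}$ over the between-group cells. Each between-group dyad contributes at most $\ln(1-\max\{q_{ij},q_{ji}\})$ to $\ell$, so together they contribute strictly less than $-Q/2$. The bounds $\det D_i\le w_{i\cdot}w_{\cdot i}$ and $\ln(2+s)\le\ln2+s/2$ give $\eta\le17\ln2+Q/2$. Hence, at every parameter value,

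$$
\ell+\eta<-72\ln4+17\ln2 .
$$

This bound is approached by taking $\theta=0$, zero effects in the second group, and $\alpha_i=-\gamma_i=t\to\infty$ in the first. The PL estimator does not exist.

### 3.2. One Round of Trimming

The following restricted form of the existence claim is valid.

**Theorem 1.** *Suppose Assumption 2.1 holds. Suppose the nonconstant rows and columns include row $n$ and column $n$, and induce a strongly connected subgraph of the comparison graph. Then the PL estimator exists.*

There is no limit here on the number of constant rows and columns.

### 3.3. Two Rounds of Trimming

A network is an *$(a,b)$-cascade* if there are disjoint nonempty sets $S,T\subset\{1,\dots,n-1\}$, of sizes $a$ and $b$, such that

$$
g_{ij}=0\ \text{ for all cells with } j\in T,\qquad g_{ij}=1\ \text{ for all cells with } i\in S,\ j\notin T .
$$

The columns $T$ are trimmed in the first round, and this makes the rows $S$ constant.

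The *bulk* consists of the rows $I=\{1,\dots,n-1\}\setminus S$ and the columns $J=\{1,\dots,n-1\}\setminus T$. It is *$\varepsilon$-mixed* if, for any distinct $i,i'\in I$, at least $\varepsilon n$ columns $j\in J\setminus\{i,i'\}$ have $(g_{ij},g_{i'j})=(1,0)$, and the same holds with rows and columns exchanged.

If $a+b=o(n)$ and the bulk link probabilities are bounded away from zero and one, Hoeffding's inequality gives this property for some $\varepsilon>0$ with probability approaching one.

**Theorem 2.** *Suppose Assumption 2.1 holds, and fix $\varepsilon\in(0,1)$. There is an integer $m_0=m_0(\kappa,\varepsilon,\omega)$ with the following property. Consider any $(a,b)$-cascade with an $\varepsilon$-mixed bulk and*

$$
m_0\le a+b\le n/m_0,\qquad \varepsilon\le a/b\le1/\varepsilon .
$$

*For every $\theta\in\Theta$, the function $\lambda\mapsto\ell(\theta,\lambda)+\eta(\theta,\lambda)$ has no maximizer. In particular, the PL estimator does not exist.*

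An informal calculation shows the mechanism. Let $F$ be the fitted number of links from $S$ to $T$. Let $Q_S$ and $Q_T$ be the sums of $q_{ij}$ over the other cells in the rows $S$ and in the columns $T$. If these probabilities are small and evenly spread, the relevant part of the objective is close to

$$
-F-Q_S-Q_T+\omega a\ln(F+Q_S)+\omega b\ln(F+Q_T).
$$

A unit of $F$ costs as much likelihood as a unit of $Q_S$ or $Q_T$, but the penalty rewards it twice. The maximum is at $F=\omega(a+b)$ and $Q_S=Q_T=0$, which no finite parameter delivers.

The proof must handle the fact that $\ell+\eta$ is not concave. It first locates any putative global maximizer, and then shows that the objective increases there in the direction

$$
v:\quad \alpha_i\ (i\in S)\text{ rises at unit speed},\qquad \gamma_j\ (j\in T)\text{ falls at unit speed}. \tag{3.1}
$$

## 4. Asymptotic Limits of Penalization

### 4.1. The Existence Threshold

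**Theorem 3.** *Suppose Assumption 2.1 holds.*

*(i) If $\tau<1/2$, both the MLE and the PL estimator exist with probability approaching one, uniformly over $\theta_0\in\Theta$ and $\|\lambda_0\|_\infty\le\tau\ln n$.*

*(ii) If $\tau\ge1/2$, then for any covariates and any $\theta_0\in\Theta$ there is a sequence with $\|\lambda_0\|_\infty\le\tau\ln n$ along which the probability that neither estimator exists has a positive lower limit. If $\tau>1/2$, this probability tends to one.*

The penalty does help on particular networks, as Theorem 1 shows. It does not enlarge the range of $\tau$ over which existence can be promised.

### 4.2. A Lower Bound for Penalties Built from Hessian Blocks

Let $V(\theta,\lambda)$ be the $2n\times2n$ information matrix of all sender and receiver effects, before normalization. For a set $L$ of agents, let $V_L$ be the principal submatrix belonging to their effects. Then $V_{\{i\}}=D_i$ and $V_{\{1,\dots,n-1\}}=-\partial_{\lambda\lambda'}\ell$.

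Call a real-valued penalty $\psi$ *$r$-local* if, for every $\theta$,

$$
V_L(\theta,\lambda')\succeq V_L(\theta,\lambda)\ \text{ for all } |L|\le r
\quad\Longrightarrow\quad \psi(\theta,\lambda')\ge\psi(\theta,\lambda).
$$

The penalty may depend arbitrarily on $n$, $\theta$, the covariates and the data. For example, $\eta$ is 1-local under any choice of weight, including a data-driven one. Sums of log-determinants, traces or smallest eigenvalues of blocks of $r$ agents are $r$-local.

Split $\{1,\dots,n-1\}$ into a core $S$ and a periphery $T$ whose sizes differ by at most one. For a constant $\mu$, take the true effects to be

$$
(\alpha_i,\gamma_i)=(3\ln n,\,-\mu)\ \text{ on } S,\qquad
(\alpha_i,\gamma_i)=(-\mu,\,-3\ln n-\mu)\ \text{ on } T. \tag{4.1}
$$

Let $p^0_{ij}$ be the true link probabilities and $\widehat p_{ij}$ the fitted ones. Let $\Delta_T$ be the average of $\widehat p_{ij}-p^0_{ij}$ over cells within $T$, and $\Delta$ its average over all cells.

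**Theorem 4.** *Suppose Assumption 2.1 holds. There are constants $\mu,c>0$, depending only on $\kappa$, such that the following holds in design (4.1) for any covariates and any $\theta_0\in\Theta$. Let $k_n<n$ and $k_n\to\infty$. With probability approaching one, for every $(n-k_n)$-local penalty $\psi$, every maximizer of $\ell+\psi$ satisfies*

$$
\max_{i\ne j}|\widehat p_{ij}-p^0_{ij}|\ge c
\qquad\text{or}\qquad
\max\{\Delta_T,\Delta\}\ge c\,k_n/n .
$$

If the blocks omit a fixed fraction of the agents, both alternatives contradict uniform consistency. Such a penalty can then secure existence in this design only by making the fit inconsistent. If the blocks omit any diverging number of agents, either uniform consistency or the rate $1/n$ is lost.

The design itself is not difficult. Sample frequencies estimate both averages at rate $1/n$. With constant covariates, block frequencies also estimate all link probabilities uniformly.

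**Proposition 4.1.** *Suppose Assumption 2.1 holds, and let $\psi=\frac12\ln\det(-\partial_{\lambda\lambda'}\ell)$. This penalty is $(n-1)$-local, and $\ell+\psi$ attains its maximum on every network. In design (4.1), its maximizers satisfy $|\Delta_T|+|\Delta|=O_P(1/n)$.*

We do not prove uniform consistency of this last estimator.

## 5. The Cascade in the Textiles Trade Network

As described by YLZ, the textiles network is a $(5,11)$-cascade, provided the reference country is not one of these sixteen. Theorem 2 does not give a numerical value for $m_0$. In the simplest model, small cascades can be treated explicitly.

**Proposition 5.1.** *Suppose Assumption 2.1 holds with $X\equiv1$ and $Z\equiv0$, and let $\omega=1/2$. Fix $a$, $b$ and $\varepsilon$. Consider a sequence of $(a,b)$-cascades with $\varepsilon$-mixed bulk and $n\to\infty$, and put*

$$
p_*=\frac{a+b}{2(ab+a+b)} .
$$

*The PL estimator fails to exist for all large $n$ in each of the following cases.*

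*(i) $\min\{a,b\}\,p_*(1-p_*)>1/2$. This includes $a=b\ge4$.*

*(ii) $(a,b)=(5,11)$, and all out-degrees outside $S$ and in-degrees outside $T$ equal $(\varpi+o(1))n$, uniformly, for some fixed $\varpi\le0.99$.*

Thus the reported pattern of boundary nodes can by itself defeat the penalty. The proposition does not decide whether the estimates in YLZ are finite maximizers. Their network has 133 countries and a heterogeneous bulk, their model includes covariates and reciprocity, and we have not examined the data.

## 6. Concluding Remarks

A penalty built from agent-level information detects an agent who drifts away from all others. It can miss a group whose members drift away together and keep one another's information positive. The two-round cascades of Theorem 2 contain such a group. Theorem 4 shows that enlarging the blocks does not remove the difficulty unless they cover all but a bounded number of agents.

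These results concern finite estimates of the fixed effects. They do not show that the coefficients along a maximizing sequence are poor estimates. Existence can be enforced by the full determinant, or by a small ridge term in the spirit of Sterzinger and Kosmidis (2023), though a ridge term does this equally for the unpenalized likelihood. Longer cascades and very unequal groups remain open.

## Appendix A: Proofs of Main Results

Throughout, $c$ and $K$ are positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $\kappa$, $\varepsilon$ and $\omega$. We write $x\asymp y$ if $cy\le x\le Ky$. A dot above a symbol denotes a derivative along a path in $\lambda$.

**Lemma A.1.** *Under Assumption 2.1:*

*(i) The log-odds of $g_{ij}=1$, marginally or given $g_{ji}$, is within $2\kappa$ of $\alpha_i+\gamma_j$.*

*(ii) Each joint probability of a dyad is within a factor $e^{\kappa}$ of the product of its marginals. Moreover, $|\mathrm{Cov}(g_{ij},g_{ji})|\le Kw_{ij}w_{ji}$ and $|\mathrm{Corr}(g_{ij},g_{ji})|\le\tanh(\kappa/4)$.*

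*(iii) If $(B_{ij},B_{ji})$ moves with velocity $(\zeta,\zeta')$, then*

$$
\pm\dot\Sigma_{ij}\preceq(|\zeta|+|\zeta'|)\Sigma_{ij},\qquad
\|\dot\Sigma_{ij}\|\le K(|\zeta|w_{ij}+|\zeta'|w_{ji}).
$$

*Proof.* The conditional log-odds is $B_{ij}+g_{ji}C_{ij}$, and the marginal probability lies between the two conditional ones. This gives (i) and the first claim of (ii).

The covariance equals $(e^{C_{ij}}-1)\Pr(1,0)\Pr(0,1)$, which gives its bound. The squared correlation is the product of the two regression slopes. Each slope is an increment of the logistic function over an interval of length at most $\kappa$, so it is at most $\tanh(\kappa/4)$ in absolute value.

For (iii), let $Y$ be a linear combination of $g_{ij}$ and $g_{ji}$, and let $U=\zeta g_{ij}+\zeta'g_{ji}$. The derivative of $\mathrm{Var}(Y)$ is $E[(Y-EY)^2(U-EU)]$. Now use $|U-EU|\le|\zeta|+|\zeta'|$ and $E|g_{ij}-p_{ij}|=2w_{ij}$. ∎

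Let $R_{ij}=[(1-2g_{ij})(\alpha_i+\gamma_j)]_+$ be the amount by which the arc of cell $(i,j)$ points upward. The observed value of a dyad has probability at most $1-q_{ij}$ for each of its two cells. Lemma A.1(i) and $\det D_i\le n^2$ therefore give

$$
-\ell\ge\tfrac12\sum_{i\ne j}R_{ij}-\kappa n^2,\qquad \eta\le2\omega n\ln n. \tag{A.1}
$$

**Proof of Theorem 1.** It suffices to show that $\lambda$ is bounded on each superlevel set of $\ell+\eta$. Constants in this proof may depend on $n$ and on the level.

On such a set, (A.1) bounds every $R_{ij}$. Since $\ell\le0$, it also follows that $\det D_i\ge c$, and hence $w_{i\cdot},w_{\cdot i}\ge c$, for all $i<n$. Strong connectivity and $\alpha_n=\gamma_n=0$ bound the positions of all nonconstant rows and columns.

If row $i$ is zero, then $g_{in}=0$ bounds $\alpha_i$ from above. Similarly, $\gamma_j$ is bounded above for each zero column. Every column $j\ne i$ meets the zero row $i$, so it is either zero or nonconstant. Thus all these $\gamma_j$ are bounded above, and $w_{i\cdot}\ge c$ bounds $\alpha_i$ from below. Zero columns, full rows and full columns are handled symmetrically. ∎

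The next lemma controls the bulk at a maximizer.

**Lemma A.2.** *Consider a sequence of $(a,b)$-cascades with $\varepsilon$-mixed bulk and $a+b=o(n)$. Suppose $\lambda$ maximizes $\ell+\eta$ at some $\theta\in\Theta$. Then there are numbers $\nu=\nu_n$ such that $\alpha_i=\nu+O(1)$ and $\gamma_j=-\nu+O(1)$, uniformly over $i\in I$ and $j\in J$.*

*Proof.* Comparison with $\lambda=0$ and (A.1) give $\sum R_{ij}=O(n^2)$. Whenever $(g_{ij},g_{i'j})=(1,0)$, we have $\alpha_{i'}-\alpha_i\le R_{ij}+R_{i'j}$. Summing and using the mixing condition yields

$$
\sum_{i,i'\in I}|\alpha_i-\alpha_{i'}|=O(n^2).
$$

Hence $\sum_I|\alpha_i-\bar\alpha|=O(n)$ for some $\bar\alpha$, and likewise $\sum_J|\gamma_j-\bar\gamma|=O(n)$ for some $\bar\gamma$. Every bulk row contains at least $\varepsilon n$ ones and $\varepsilon n$ zeros. The bound on $\sum R_{ij}$ then gives $\bar\alpha+\bar\gamma=O(1)$.

Call $j\in I\cap J$ *typical* if $|\alpha_j-\bar\alpha|$ and $|\gamma_j-\bar\gamma|$ are at most $K_0$. By Markov's inequality, we can choose the constant $K_0$ so that eventually all but $\varepsilon n/(4+8\omega)$ agents are typical. Typical agents have $D_j\succeq cnI_2$, by Lemma A.1(i)–(ii).

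For $i\in I$, the first-order condition and Lemma A.1(iii) give

$$
|g_{i\cdot}-p_{i\cdot}|\le2\omega+\omega\sum_{j\ne i,\ j<n}\mathrm{tr}(D_j^{-1}\Sigma_{ji}). \tag{A.2}
$$

Each trace is at most 2, and it is $O(1/n)$ for typical $j$. It follows that the sums of $p_{ij}$ and of $1-p_{ij}$ over typical $j$ are both at least $3\varepsilon n/4-O(1)$. By Lemma A.1(i), $\alpha_i+\bar\gamma=O(1)$. The same argument applies to columns, and we take $\nu=\bar\alpha$. ∎

**Proof of Theorem 2.** Suppose the theorem is false. Then there is a sequence of cascades satisfying the mixing and ratio conditions, with $m=a+b\to\infty$ and $m/n\to0$, each having a maximizer at some $\theta$. Hold $\theta$ and the bulk effects at these values. Let $\xi=(\alpha_S,\gamma_T)$ vary, and write $\widehat\xi$ for its maximizing value.

Call the cells in rows $S$ or columns $T$ *boundary* cells. Those in $S\times T$ are *inner*, and the rest are *outer*. Let $E$ be the sum of $q_{ij}$ over boundary cells and $Q$ its sum over outer cells. Let $Q_i$ be the part of $Q$ in row $i\in S$.

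By Lemmas A.1(i) and A.2, the $q_{ij}$ with $j\in J$ are comparable within each row $i\in S$. Hence, uniformly in $\xi$,

$$
q_{ij}=O(Q_i/n)\qquad(i\in S,\ j\in J). \tag{A.3}
$$

The analogous bound holds in the columns $T$.

*Step 1. Reduction to the boundary cells.* Here "const" means a quantity that does not depend on $\xi$.

A dyad with exactly one boundary cell $(i,j)$ contributes $\ln(1-q_{ij})+\text{const}$ to $\ell$, because the law of $g_{ji}$ given $g_{ij}$ does not involve $B_{ij}$. A dyad with two boundary cells lies within $S$ or within $T$. By Lemma A.1(ii), it contributes

$$
\ln(1-q_{ij})+\ln(1-q_{ji})+O(q_{ij}q_{ji}).
$$

By (A.3), these errors sum to $O(mQ/n)$.

Let $E_i$ be the part of $E$ in dyads containing $i$. Condition each such dyad on its boundary cells taking their observed values. This changes $D_i$ by $O(E_i)$ and produces a matrix that does not depend on $\xi$. For $i\in I\cap J$, both matrices are at least $cnI_2$, so $\ln\det D_i=\text{const}+O(E_i/n)$.

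For $i\in S$, let $\chi_i$ be the off-diagonal entry of $D_i$. Then

$$
\ln\det D_i=\ln w_{i\cdot}+\ln\bigl(w_{\cdot i}-\chi_i^2/w_{i\cdot}\bigr). \tag{A.4}
$$

Since $i\in J$, we have $w_{\cdot i}\ge cn$, both before and after conditioning. The correlation bound makes the argument of the last logarithm at least $cn$. The covariance bound gives $\chi_i=O(w_{i\cdot})$, so $\chi_i^2/w_{i\cdot}=O(E_i)$. The last term of (A.4) is therefore $\text{const}+O(E_i/n)$. Treating $T$ symmetrically, we obtain

$$
\ell+\eta=\text{const}+\sum_{\text{boundary}}\ln(1-q_{ij})+\omega\sum_{i\in S}\ln w_{i\cdot}+\omega\sum_{j\in T}\ln w_{\cdot j}+O\Bigl(\frac{mQ+E}{n}\Bigr).
$$

Put $y=a/m$ and $z=b/m$. Both are bounded away from zero, and $y+z=1$. Let $t_{ij}=y\mathbf 1\{i\in S\}+z\mathbf 1\{j\in T\}$ and $h(s)=s-1-\ln s\ge0$. Define $f_{ij}=-\ln(1-q_{ij})-t_{ij}w_{ij}$ and

$$
\Gamma(\xi)=\sum_{\text{boundary}}f_{ij}+\omega\sum_{i\in S}h(yw_{i\cdot}/\omega)+\omega\sum_{j\in T}h(zw_{\cdot j}/\omega).
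$$

On inner cells $f_{ij}\ge q_{ij}^2$, and on outer cells $f_{ij}\ge cq_{ij}$. Both bounds can be reversed, up to constants, when $q_{ij}\le1/2$.

Thus $Q=O(\Gamma)$. Since $q_{ij}=w_{ij}+q_{ij}^2$ and $s\le2h(s)+2$, we also have $E=O(\Gamma+m)$. Substituting $\omega\ln w=yw-\omega h(yw/\omega)+\text{const}$, and its analogue with $z$, gives

$$
\ell+\eta=\text{const}-\Gamma(\xi)+o(1)\,[1+\Gamma(\xi)]\quad\text{uniformly in }\xi. \tag{A.5}
$$

*Step 2. The infimum of $\Gamma$ is bounded.* The marginal odds of an inner cell equal $A_{ij}e^{\alpha_i+\gamma_j}$. Here $A_{ij}\asymp1$, and $A_{ij}$ does not depend on $\xi$ because the reverse cell lies in the bulk.

Sinkhorn (1967) proves that a strictly positive matrix can be rescaled by positive row and column factors to have any prescribed positive margins with equal totals. We can therefore choose $\xi$ so that the inner odds have row sums $\omega/y$ and column sums $\omega/z$. Both totals equal $\omega m$.

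Any positive matrix $(o_{ij})$ that is entrywise within a constant factor of a rank-one matrix satisfies

$$
o_{ij}\asymp o_{i\cdot}\,o_{\cdot j}/o_{\cdot\cdot}. \tag{A.6}
$$

The inner odds are therefore $O(1/m)$. Now move to infinity in the direction $v$ of (3.1). The inner probabilities do not change, and $Q\to0$. In the limit, each $h$ term and each inner $f_{ij}$ is $O(m^{-2})$. Hence $\inf\Gamma=O(1)$, and (A.5) gives

$$
\Gamma(\widehat\xi)\le\inf\Gamma+o(1)=O(1). \tag{A.7}
$$

*Step 3. Every margin is close to its target.* By (A.7), at $\widehat\xi$ we have $Q=O(1)$. The margins $w_{i\cdot}$ for $i\in S$ and $w_{\cdot j}$ for $j\in T$ lie in a fixed compact subset of $(0,\infty)$.

The inner $q_{ij}$ are bounded away from one, so $q_{ij}\asymp e^{\alpha_i+\gamma_j}$. Their row and column sums are $O(1)$, and their total is at least $cm-Q$. By (A.6), every inner $q_{ij}$ is $O(1/m)$.

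Some row $i'\in S$ has $Q_{i'}=O(1/m)$, so the sum of its inner odds is of exact order one. Fix any $i\in S$, and reset $\alpha_i$ so that the inner odds of row $i$ sum to $\omega/y$. The new value is $\widehat\alpha_{i'}+O(1)$. This has three effects on $\Gamma$.

- In row $i$, each inner $q_{ij}$ and the outer sum $Q_i$ become $O(1/m)$. The $h$ term and the $f_{ij}$ of this row then total $O(1/m)$.
- Each $w_{\cdot j}$ with $j\in T$ changes by $O(1/m)$. Since $|h'|\le K\sqrt h$ on compact sets, the Cauchy–Schwarz inequality and (A.7) show that the column terms change by $O(m^{-1/2})$ in total.
- The only other boundary probabilities that move are $q_{li}$ with $l\in S$. By (A.3) and Lemma A.1(i), they total $O(1/n)$ before and after the change. Their effect on $\Gamma$ is $O(1/n)$.

Thus $\Gamma$ falls by at least $\omega h(y\widehat w_{i\cdot}/\omega)-o(1)$, uniformly in $i$. By (A.7), these $h$ terms tend to zero uniformly. The same argument applies to columns. At $\widehat\xi$, we conclude that, uniformly,

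$$
\omega/w_{i\cdot}=y+o(1)\quad(i\in S),\qquad \omega/w_{\cdot j}=z+o(1)\quad(j\in T). \tag{A.8}
$$

*Step 4. The objective increases along $v$.* Along $v$, the index $B_{ij}$ has velocity $2g_{ij}-1$ on outer cells and zero elsewhere. Hence $\dot\ell=Q>0$.

By Lemma A.1(iii), $\sum_i\|\dot D_i\|=O(Q)$. The agents in $I\cap J$ therefore contribute $O(Q/n)$ to $\dot\eta$. So do the last terms in (A.4) and their analogues for $T$.

It remains to differentiate $\ln w_{i\cdot}$ for $i\in S$ and $\ln w_{\cdot j}$ for $j\in T$. Inner probabilities do not move. For an outer cell, $|\dot w_{ij}|\le|\dot p_{ij}|=w_{ij}$ if the reverse cell is not outer. If it is outer, there is an additional covariance term, which is $O(w_{ij}/n)$ by Lemma A.1(ii) and (A.3). Using (A.8),

$$
|\dot\eta|\le[\max\{y,z\}+o(1)]\,Q .
$$

Since $\max\{y,z\}\le1/(1+\varepsilon)$, we have $\dot\ell+\dot\eta>0$ eventually. This contradicts maximality. ∎

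**Proof of Theorem 3.** *Part (i).* Each cell takes each value with probability at least $cn^{-2\tau}$. Consider a set of $k\le n$ vertices of the comparison graph, made up of $k_1$ rows and $k_2$ columns. The number of cells joining it to its complement is at least

$$
kn-2k_1k_2-k\ge k(n-2)/2 .
$$

These cells occupy at least $k(n-2)/4$ independent dyads. The probability that their arcs all enter the set, or all leave it, is at most $2\exp(-ckn^{1-2\tau})$. The graph therefore fails to be strongly connected with probability at most

$$
2\sum_{k\ge1}(2n)^k\exp(-ckn^{1-2\tau})\to0 .
$$

On a strongly connected graph, the MLE exists by (A.1), and the PL estimator exists by Theorem 1.

*Part (ii).* Put $\varepsilon=\frac12(1+e^{2\kappa})^{-2}$, and take disjoint sets $S$ and $T$ of size $m_0(\kappa,\varepsilon,\omega)$. Set

$$
\alpha_i=\begin{cases}\tfrac12\ln n,&i\in S,\\ -\tau\ln n,&i\in I,\end{cases}
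\qquad
\gamma_j=\begin{cases}-\tau\ln n,&j\in T,\\ \tau\ln n,&j\in J.\end{cases}
$$

Bulk cells have $\alpha_i+\gamma_j=0$. By Hoeffding's inequality and a union bound, the bulk is $\varepsilon$-mixed with probability approaching one.

The probability that a boundary cell violates the cascade pattern is $O(n^{1/2-\tau})$ on $S\times T$, $O(n^{-1/2-\tau})$ on $S\times J$, and $O(n^{-2\tau})$ on $I\times T$. It is $O(n^{-1/2})$ on the boundary cells involving agent $n$.

For $\tau>1/2$, these probabilities sum to $o(1)$. For $\tau=1/2$, their sum is bounded, and each dyad's violation probability is bounded away from one. Independence of dyads then makes the network a cascade with probability bounded away from zero.

Theorem 2 now rules out the PL estimator, and the zero columns rule out the MLE. ∎

**Proof of Theorem 4.** Write $k=k_n$. Call the cells in $S\times T$ and in $(T\cup\{n\})\times(S\cup\{n\})$ *live*, and all other cells *frozen*. With probability $1-O(1/n)$, the frozen cells in rows $S$ equal one and those in columns $T$ equal zero. By Chebyshev's inequality, with probability approaching one we also have $|\sum(g_{ij}-p^0_{ij})|\le n\sqrt k$. We work on these events.

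Let $\bar p$ be a small constant, fixed in Step 1. Choose $\mu$ and then $c_0\in(0,\bar p/2)$ so that the true live probabilities lie in $[2c_0,\bar p/2]$. Consider a maximizer with $\max|\widehat p_{ij}-p^0_{ij}|<c_0$. All quantities below are evaluated there.

The live probabilities lie in $[c_0,\bar p]$, and the frozen cells have $q_{ij}\le1/2$. By Lemma A.1(i), the effects $\gamma_S$ and $\alpha_T$ are bounded. For some $\nu$, we also have $\alpha_S=\nu+O(1)$ and $\gamma_T=-\nu+O(1)$. Let $q$ be the average fitted probability within $T$. It follows that $q_{ij}\asymp q$ on every frozen cell.

*Step 1. A direction that adds information.* Let $v$ be as in (3.1). It gives velocity $2g_{ij}-1$ to frozen cells and zero to live cells. Hence $\dot\Sigma_{ij}=O(q)$ along $v$.

Let $u$ raise every free effect at speed $1/2$. It gives velocity $(1,1)$ to dyads without agent $n$, and $(1/2,1/2)$ to dyads with agent $n$. At velocity $(1,1)$, the first diagonal entry of $\dot\Sigma_{ij}$ is

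$$
(1-2p_{ij})\,[w_{ij}+\mathrm{Cov}(g_{ij},g_{ji})].
$$

For a live cell this equals $p_{ij}[1+O(\bar p+q)]$.

If both cells are live, the error factor is $1+O(\bar p)$ and the off-diagonal entry is $O(p_{ij}p_{ji})$. Indeed, $\Pr(1,1)\le e^\kappa p_{ij}p_{ji}$, and all three probabilities have logarithmic derivatives bounded by 2. For small enough $\bar p$, it follows that $\dot\Sigma_{ij}\succeq(c_0/2)I_2$. Every entry of $\dot\Sigma_{ij}$ that involves a frozen cell is a third central moment containing that cell, and so is $O(q)$.

For $x=(x_i^\alpha,x_i^\gamma)_{i\le n}$, put $x_{ij}=(x_i^\alpha+x_j^\gamma,\ x_j^\alpha+x_i^\gamma)'$. Then $x'Vx=\sum_{i<j}x_{ij}'\Sigma_{ij}x_{ij}$. Along $v+su$ with $0<s\le1$, we obtain

$$
x'\dot Vx\ge cs\sum_{\text{live}}(x_i^\alpha+x_j^\gamma)^2-Kqn\|x\|^2. \tag{A.9}
$$

*Step 2. Vectors that omit $k$ agents.* The live cells form two complete bipartite graphs with sides of size $n/2+O(1)$, except that one graph lacks the edge $(n,n)$. The Laplacian of each has spectral gap at least $cn$. Every agent other than $n$ has one vertex in each graph.

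Suppose $x$ vanishes on $k\ge2$ agents. Reverse the signs of its column coordinates. Let $\tilde x$ be its restriction to either graph, and let $\bar x$ be the mean of $\tilde x$. At least $k-1$ coordinates of $\tilde x$ vanish, so $(k-1)\bar x^2\le\|\tilde x-\bar x\mathbf 1\|^2$. Therefore

$$
\|\tilde x\|^2\le K(n/k)\|\tilde x-\bar x\mathbf 1\|^2 .
$$

The sum over live cells in (A.9) is consequently at least $ck\|x\|^2$.

Set $s=K_1qn/k$, with $K_1$ a sufficiently large constant. If $s>1$, then $q>k/(K_1n)$. The true average within $T$ is $O(n^{-3})$, so $\Delta_T\ge ck/n$ and we are done.

If $s\le1$, then $\dot V_L\succ0$ for every nonempty $L$ with $|L|\le n-k$. There are finitely many such $L$. A small step along $v+su$ therefore does not lower $\psi$.

*Step 3. The likelihood.* Maximality now requires $\dot\ell\le0$. Put $M=\sum_{i\ne j}(\widehat p_{ij}-g_{ij})$. Allowing for the half speed on the $2(n-1)$ cells involving agent $n$,

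$$
0\ge\dot\ell\ge\sum_{\text{frozen}}q_{ij}-s(M+n)\ge cqn^2-K_1\frac{qn}{k}(M+n).
$$

Since $q>0$, this gives $M\ge ckn-n$. Thus $n(n-1)\Delta\ge ckn-n-n\sqrt k$, and $\Delta\ge ck/n$ for large $n$. ∎

**Proof of Proposition 4.1.** Locality follows from the monotonicity of the determinant.

If $\lambda\ne0$, some two consecutive positions are separated by a gap of length at least $\|\lambda\|_\infty/(2n)$. On the side of this gap that does not contain zero, let $x$ equal $1$ on rows and $-1$ on columns. Let $x$ be zero elsewhere, so that it vanishes on agent $n$. Since $\Sigma_{ij}\preceq2\,\mathrm{diag}(w_{ij},w_{ji})$,

$$
x'Vx\le Kn^2\exp\{-\|\lambda\|_\infty/(2n)\}.
$$

All eigenvalues of $V$ are $O(n)$. For fixed $n$, it follows that $\psi\to-\infty$ as $\|\lambda\|_\infty\to\infty$, uniformly in $\theta$. Since $\ell\le0$, a maximizer exists.

Along either $u$ or $v$ from the preceding proof, Lemma A.1(iii) gives $\pm\dot V\preceq2V$, and so $|\dot\psi|\le2n$. On the event that the frozen cells take their likely values, the first-order conditions yield $\sum_{\text{frozen}}q_{ij}\le2n$ and $|M|\le3n$. The claim follows from $\sum(g_{ij}-p^0_{ij})=O_P(n)$. ∎

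**Proof of Proposition 5.1.** Suppose a maximizer exists along a subsequence. Lemma A.2 applies. We use the terms inner and outer as in the proof of Theorem 2, and constants may now depend on $a$ and $b$. Put

$$
w_*=p_*(1-p_*),\qquad y=\frac1{2bw_*},\qquad z=\frac1{2aw_*},\qquad \varphi(p)=\ln(1-p)+(y+z)p(1-p).
$$

Direct calculation gives $\varphi'(p_*)=0$ and $y+z>1$. Hence $\varphi''\le-3$, and $\varphi(p)-\varphi(p_*)\le-\frac32(p-p_*)^2$.

Hold $\beta$ and the bulk effects fixed. Set all inner probabilities to $p_*$, move to infinity along $v$, and let $\Phi_*$ be the limit of the objective. For $i\in S$,

$$
\tfrac12\ln\frac{w_{i\cdot}}{bw_*}=y(w_{i\cdot}-bw_*)-\tfrac12h(2yw_{i\cdot}),
$$

and a similar identity holds for $j\in T$. Each outer cell raises the penalty of the bulk by at most $Kw_{ij}/n$.

Let $Q_S$ be the sum of $q_{ij}$ over outer cells in rows $S$. Let $W_T$ be the sum of $w_{ij}$ over outer cells in columns $T$. Both are positive. Using $\ln(1-q_{ij})\le-q_{ij}\le-w_{ij}$, the maximizer satisfies

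$$
\begin{aligned}
0\le\ell+\eta-\Phi_*\le{}&-\tfrac32\sum_{S\times T}(p_{ij}-p_*)^2-\tfrac12\sum_{j\in T}h(2zw_{\cdot j})\\
&-(1-y-K/n)\,Q_S-(1-z-K/n)\,W_T .
\end{aligned}\tag{A.10}
$$

*Part (i).* Here $y,z<1$, so the right side of (A.10) is negative for large $n$, a contradiction. For $a=b$, the condition reads $a^2-2a-4>0$.

*Part (ii).* Here $p_*=8/71$, $y=5041/11088<0.455$ and $z=5041/5040$. Let $\delta=1/5000$. For large $n$, the last line of (A.10) is at most $-0.54\,Q_S+\delta W_T$. Hence

$$
W_T\ge2700\,Q_S. \tag{A.11}
$$

We also have $W_T\le\sum_Tw_{\cdot j}$ and

$$
\sup_{w>0}\{\delta w-\tfrac12h(2zw)\}=-\tfrac12\ln(1-\delta/z)\le\delta .
$$

Thus (A.10) gives $\frac32\sum(p_{ij}-p_*)^2+0.54\,Q_S\le11\delta$. In particular, all inner probabilities are below $1/6$, and $Q_S<1/2$.

By Lemma A.2, the right side of (A.2) is now $O(1)$. Therefore $p_{i\cdot}=(\varpi+o(1))n$ for all $i\in I$. The fitted degrees of two bulk rows differ by at least $cn|\alpha_i-\alpha_{i'}|-O(1)$, so $\alpha_i-\alpha_{i'}\to0$ uniformly. The same holds for columns. Writing $o_{ij}=e^{\beta+\alpha_i+\gamma_j}$, we conclude that $o_{ij}\to\varpi/(1-\varpi)$ uniformly on $I\times J$. Eventually $o_{ij}\le100$ there.

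Next, raise all free sender effects and lower all free receiver effects at unit speed. Only cells involving agent $n$ move, and $\dot\eta=O(1)$. The first-order condition gives

$$
p_{\cdot n}-p_{n\cdot}=g_{\cdot n}-g_{n\cdot}+O(1)=o(n).
$$

This forces $\nu=O(1)$ in Lemma A.2, so row $n$ is comparable to a bulk row.

Choose a cell $(i,j')\in S\times J$ with $q_{ij'}\le Q_S/[5(n-13)]$. For $i'\in I$ and $j\in T$,

$$
w_{i'j}\le o_{i'j}=\frac{o_{i'j'}\,o_{ij}}{o_{ij'}}\le100\cdot\tfrac15\cdot2q_{ij'} .
$$

Summing over the eleven columns, and including row $n$, gives $W_T\le(88+o(1))\,Q_S$. This contradicts (A.11). ∎

## References

Firth, D. (1993): "Bias Reduction of Maximum Likelihood Estimates," *Biometrika*, 80, 27–38.

Fischer, G. H. (1981): "On the Existence and Uniqueness of Maximum-Likelihood Estimates in the Rasch Model," *Psychometrika*, 46, 59–77.

Graham, B. S. (2017): "An Econometric Model of Network Formation with Degree Heterogeneity," *Econometrica*, 85, 1033–1063.

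Haberman, S. J. (1977): "Maximum Likelihood Estimates in Exponential Response Models," *Annals of Statistics*, 5, 815–841.

Holland, P. W., and S. Leinhardt (1981): "An Exponential Family of Probability Distributions for Directed Graphs," *Journal of the American Statistical Association*, 76, 33–50.

Kosmidis, I., and D. Firth (2021): "Jeffreys-Prior Penalty, Finiteness and Shrinkage in Binomial-Response Generalized Linear Models," *Biometrika*, 108, 71–82.

Kunz, J. S., K. E. Staub, and R. Winkelmann (2021): "Predicting Individual Effects in Fixed Effects Panel Probit Models," *Journal of the Royal Statistical Society, Series A*, 184, 1109–1145.

Rinaldo, A., S. Petrović, and S. E. Fienberg (2013): "Maximum Likelihood Estimation in the β-Model," *Annals of Statistics*, 41, 1085–1110.

Simons, G., and Y.-C. Yao (1999): "Asymptotics When the Number of Parameters Tends to Infinity in the Bradley–Terry Model for Paired Comparisons," *Annals of Statistics*, 27, 1041–1060.

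Sinkhorn, R. (1967): "Diagonal Equivalence to Matrices with Prescribed Row and Column Sums," *American Mathematical Monthly*, 74, 402–405.

Sterzinger, P., and I. Kosmidis (2023): "Maximum Softly-Penalized Likelihood for Mixed Effects Logistic Regression," *Statistics and Computing*, 33, 53.

Yan, Z., J. Li, and Y. Zhang (2026): "Penalized Likelihood for Dyadic Network Formation Models with Degree Heterogeneity," arXiv:2605.00771.
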